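# The Gap to Capacity in Covert Communication and Key Generation Over State-Dependent Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the known single-letter rates for covert communication and covert secret key generation can be from capacity, when the transmitter has non-causal access to the channel state and no key is shared in advance. For every classical channel with finite alphabets, the inner bounds of ZivariFard, Chou, and Wang become outer bounds once their two penalty terms are each reduced by $\frac14\min\{\Delta_S,\Delta_E\}$. Here $\Delta_S$ is the entropy of the state, and $\Delta_E$ is the most information the warden obtains about the input and the state under a covert input distribution. The constant $\frac14$ is optimal, and passing to any fixed number of letters does not lower it. Optimality comes from channels whose capacity regions we determine exactly, although their single-letter regions contain only the origin. For finite-dimensional quantum channels, we prove the outer bound with a quantum auxiliary system and a reduction of $\theta$ times the smaller of the entropies of the state and of the warden's output. The value $\theta=1$ always suffices, and $\theta=\frac12$ is optimal among channels in which the warden's output depends on the state only through a classical part. For classical channels with the state known at both terminals, we also remove the degradedness assumption from the known converse.

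## I. Introduction

A transmitter that must remain undetected can usually send only $O(\sqrt n)$ bits in $n$ channel uses [2], [3]. Channel state information (CSI) at the transmitter can lift this restriction. Lee, Wang, Khisti, and Wornell [4] found the covert capacity of classical state-dependent channels when the terminals share a long enough key. ZivariFard, Bloch, and Nosratinia [5] studied the problem without such a key. ZivariFard, Chou, and Wang [1] added secret key generation and allowed quantum channels with entangled CSI. Their inner bounds include the keyless non-causal rates of [4], [5].

The converses in [1] concern classical channels whose receiver also knows the state, and one of them requires a degraded warden. When only the transmitter knows the state, we are not aware of a general single-letter converse better than the one that holds with an unlimited key. The difficulty is that the rates in [1] carry two penalties, $I(U;S)$ for the state $S$ and $I(U;E)$ for the warden's output $E$, with a single auxiliary variable $U$. The Gel'fand–Pinsker converse [7] produces one auxiliary variable for the first penalty. The Csiszár–Körner converse [8] produces a different one for the second.

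In this paper, we find the cost of making the two variables equal. For classical channels with finite alphabets, we prove the following.

- Reducing both penalties by $\frac14\min\{\Delta_S,\Delta_E\}$ turns the regions of [1] into outer bounds (Theorem 2). For the covert, covert secure, and covert key capacities, we bound the gap in terms of $\Delta_S$, $\Delta_E$, and the single-letter rate (Theorem 3).
- These three bounds are best possible at all positive integer values of the parameters (Theorem 5 and Corollary 1). Their constants remain optimal for every fixed number of letters (Theorem 7).
- When the receiver knows the state, the converse of [1, Theorem 4] extends to non-degraded channels (Theorem 4). This case was left open in [1].

For finite-dimensional quantum channels, our outer bound uses a quantum auxiliary system and has constant $1$. The constant drops to $\frac12$ when the warden's output depends on the state only through a classical part. A channel with entangled CSI, whose capacity regions we find, shows that $\frac12$ cannot be reduced (Theorem 6 and Corollary 2). We do not determine the best constant for unrestricted quantum channels.

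A binary example shows where the gap comes from. The state is a uniform bit. The warden observes the input bit $A$, or a uniform bit when the transmitter is silent. The receiver observes either the state or the warden's bit, with equal probability, and knows which. Then $I(U;B)=\frac12I(U;S)+\frac12I(U;E)$ for every $U$, so the regions of [1] contain only the origin. However, the transmitter can send code bits $X_1,X_2$ as
$$A_1=X_1\oplus S_2,\qquad A_2=X_2\oplus S_1 .$$
The warden sees uniform bits, while the receiver learns each $X_i$ with probability $\frac14$. We show that the covert secure capacity of this channel is exactly $\frac14$, and that its covert capacity and covert key capacity are both $\frac13$.

Our converse compares the legitimate receiver with a fictitious one that observes, at random in each channel use, either the state or the warden's output. This is an instance of the auxiliary receiver approach of Gohari and Nair [10]. It is guided by the analogy between a state and an eavesdropper developed by Goldfeld and Permuter [9]. A quantum auxiliary system appears in the converse of Dupuis [11]. The main step here is a lower bound on the entropy seen by the fictitious receiver. Its proof uses Shearer's inequality [12] and an exchange argument of the kind used in rounding submodular functions [13].

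Encrypting with the state is a familiar idea for wiretap channels without a covertness constraint [14], and the corresponding trade-off between messages and keys is studied in [15], [16]. Nair and Yazdanpanah [17] used two-letter linear codes on erasure channels to show that superposition coding is suboptimal for a three-receiver broadcast channel. Our quantum example uses dense coding [18].

*Notation:* Logarithms are in base 2, alphabets are finite, and Hilbert spaces are finite-dimensional. We write $\bar\lambda=1-\lambda$ and $[x]^+=\max\{x,0\}$. The maximally mixed state of $X$ is $\pi_X$, and $X_{\mathcal I}$ collects the systems $X_i$ with $i\in\mathcal I$. We use standard properties of the von Neumann entropy $H$ from [19], including strong subadditivity and the Araki–Lieb inequality $H(XY)\ge H(X)-H(Y)$.

## II. Problem Statement

### A. Codes and Security Metrics

The model is that of [1]. A channel $\mathcal N_{AS\to BE}$ is used $n$ times. In each use, the transmitter holds the part $\bar S$ of a fresh copy of a pure state $\rho_{\bar SS}$ with marginal $\rho_S$. A silent transmitter sends a fixed, possibly mixed, state $\phi_0$, and the warden then receives $\rho_0=\operatorname{Tr}_B\mathcal N(\phi_0\otimes\rho_S)$.

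**Definition 1.** A $(2^{nR},2^{nR_K},n)$ code has a uniform message $M$ with $\lfloor2^{nR}\rfloor$ values and a key $K$ with $\lfloor2^{nR_K}\rfloor$ values. Given $M$, the encoder maps $\bar S^n$ to the input $A^n$ and the classical key $K$. The decoder measures $B^n$ to obtain $(\hat M,\hat K)$.

Let $\hat\rho$ be the state induced by the code. We always require
$$\mathbb P\{(\hat M,\hat K)\ne(M,K)\}\to0,\qquad \|\hat\rho_{MK}-\pi_M\otimes\pi_K\|_1\to0. \tag{1}$$
The second condition prevents the message from being counted again as a key. It is implicit in [1], whose converses use $H(M,K)=n(R+R_K)$. The two security metrics are
$$\|\hat\rho_{KE^n}-\pi_K\otimes\rho_0^{\otimes n}\|_1\to0, \tag{2a}$$
$$\|\hat\rho_{MKE^n}-\pi_M\otimes\pi_K\otimes\rho_0^{\otimes n}\|_1\to0. \tag{2b}$$

**Definition 2.** A pair $(R,R_K)$ is achievable under a metric in (2) if some sequence of codes satisfies that metric and (1). The closures of the sets of achievable pairs are $\mathcal C_{\text{CC-CSK}}$ for (2a) and $\mathcal C_{\text{CSC-CSK}}$ for (2b).

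The covert capacity $C_{\rm CC}$ and the covert secure capacity $C_{\rm CSC}$ are the intercepts of these two regions with the $R$ axis. The covert secret key capacity $C_{\rm CSK}$ is their common intercept with the $R_K$ axis.

To treat both metrics at once, we write $\mathcal C$ for either region and define the rate that is allowed to leak,
$$R_L\triangleq\begin{cases}R&\text{under (2a)},\\0&\text{under (2b)}.\end{cases} \tag{3}$$

### B. Special Cases: Compatible and Classical Channels

**Definition 3.** A channel is *compatible* if $S=S'S''$ and the following hold:

- $\rho_S$ is block diagonal in a basis of $S'$;
- the channel begins by measuring $S'$ in this basis;
- the warden's channel $\operatorname{Tr}_B\mathcal N$ discards $S''$ and acts on $AS'$ alone.

The channel *has a classical state* if, in addition, $S''$ is trivial.

For a compatible channel we may assume that $S'^n$ is measured and copied after encoding. This changes neither the outputs nor the joint state of $M$ and $S^n$. The systems $S^n$ and $E^n$ then have a joint state. For a general quantum channel they do not, because producing $E_i$ consumes $S_i$.

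A *classical channel* is given by a law $W_{BE|AS}$, an i.i.d. state sequence known non-causally to the transmitter, and an innocent symbol. Here too $S^n$ and $E^n$ are jointly distributed, and we count classical channels as compatible.

### C. Single-Letter Regions

Call $\rho_{UAS}$ *admissible* if its marginal on $S$ is $\rho_S$ and it gives the warden the state $\rho_0$. For a classical channel this refers to a distribution $P_{UAS}$. For $t\ge0$, consider
$$\begin{aligned}R&\le I(U;B)-I(U;S)+t,\\ R+R_K-R_L&\le I(U;B)-I(U;E)+t,\\ R+R_K&\le I(U;B).\end{aligned} \tag{4}$$
Let $\mathcal R(t)$ be the set of non-negative pairs that satisfy (4) for some admissible state with classical $U$. Let $\mathcal R^*(t)$ be the set of those that satisfy (4) to within every $\epsilon>0$ when $U$ may be a quantum system.

Under the two metrics, $\mathcal R(0)$ is the region of [1, Theorem 2] and of [1, Theorem 6], respectively. Its intercepts are the rates in [1, Corollaries 1–3]:
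$$\begin{aligned}R_{\rm CC}&=\sup\{I(U;B)-I(U;S): I(U;B)\ge I(U;E)\},\\ R_{\rm CSK}&=\sup\{I(U;B)-I(U;E): I(U;B)\ge I(U;S)\},\\ R_{\rm CSC}&=\sup\big[I(U;B)-\max\{I(U;S),I(U;E)\}\big].\end{aligned}$$

For $\alpha,\beta\ge0$ with $\alpha+\beta\le1$, define
$$F(\alpha,\beta)\triangleq\sup\big[I(U;B)-\alpha I(U;S)-\beta I(U;E)\big]. \tag{5}$$
All these suprema are over admissible states with classical $U$. We write $F^*$ when $U$ may be quantum. For a classical channel, also let
$$\Delta_S\triangleq H(S),\qquad \Delta_E\triangleq\max_{P_{AS}\text{ admissible}}I(A,S;E).$$

We use the coding theorems of [1] only in the following form.

**Lemma 1** ([1, Theorems 2 and 6]). *If an admissible state with classical $U$ satisfies all three inequalities in (4) strictly with $t=0$, then $(R,R_K)$ is achievable.*

Appendix A recalls the argument, to confirm that it also gives the second condition in (1).

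## III. Outer Bounds

We first prove an inequality for a fixed blocklength. We then pass to the limit, and finally specialize to classical channels.

### A. Finite-Blocklength Results

**Theorem 1.** *Let $\rho_{VA^nS^n}$ be a state with $V$ classical, and let $\alpha,\beta\ge0$ with $\alpha+\beta\le1$. The average input $\bar\rho_{AS}=\frac1n\sum_i\rho_{A_iS_i}$ has an extension $\rho_{UAS}$ such that*
$$\begin{aligned}&I(V;B^n)-\alpha I(V;S^n)-\beta I(V;E^n)\\&\quad\le n\big[I(U;B)-\alpha I(U;S)-\beta I(U;E)\big]\\&\qquad+\alpha[nH(S)-H(S^n)]+\beta[nH(E)-H(E^n)]+\Gamma,\end{aligned} \tag{6}$$
*where one may take*
$$\Gamma=\begin{cases}n(\alpha+\beta)\min\{H(S),H(E)\}&\text{for every channel},\\ \alpha\beta\,I(S^n;E^n|V)&\text{for a compatible channel}.\end{cases} \tag{7}$$
*For a classical channel with a classical input, $U$ is classical.*

The proof telescopes between the legitimate receiver and a fictitious receiver $Z$. In one channel use, $Z$ is exactly a mixture of $S$ and $E$. Over $n$ uses it is not a mixture of $S^n$ and $E^n$, and $\Gamma$ pays for the difference.

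*Proof.* Define an auxiliary channel $AS\to Z$ as follows. It outputs $S$ with probability $\alpha$, the warden's output $E$ with probability $\beta$, and nothing otherwise. It also outputs a flag $Y$ recording this choice. In $n$ uses, let $\mathcal I$ and $\mathcal J$ be the disjoint random sets of positions where it outputs $S$ and $E$. The following lemma is the main step.

**Lemma 2.** *With $\Gamma$ as in (7), and the expectation taken over $(\mathcal I,\mathcal J)$,*
$$\mathbb E\,H(S_{\mathcal I}E_{\mathcal J}|V)\ge\alpha H(S^n|V)+\beta H(E^n|V)-\Gamma .$$

The proof of Lemma 2 is in Appendix B.

For each $i$, apply the receiver's channel in the positions before $i$ and the auxiliary channel in the positions after $i$. This defines a joint state of $A_iS_i$ and
$$U_i\triangleq(V,B^{i-1},Z_{i+1}^n).$$
Let $T$ be uniform on $\{1,\dots,n\}$, and set $U=(T,U_T)$ and $AS=A_TS_T$. This state extends $\bar\rho_{AS}$, and it is classical if the channel and the input are. Telescoping gives
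$$\begin{aligned}H(Z^n|V)-H(B^n|V)&=\sum_{i=1}^n\big[H(VB^{i-1}Z_i^n)-H(VB^iZ_{i+1}^n)\big]\\&=n\big[H(Z|U)-H(B|U)\big].\end{aligned} \tag{8}$$
Therefore,
$$\begin{aligned}I(V;B^n)&\overset{(a)}\le nH(B)-H(B^n|V)\\&\overset{(b)}=nI(U;B)+nH(Z|U)-H(Z^n|V)\\&\overset{(c)}=nI(U;B)+n\alpha H(S|U)+n\beta H(E|U)-\mathbb E\,H(S_{\mathcal I}E_{\mathcal J}|V)\\&\overset{(d)}\le nI(U;B)+\alpha[nH(S|U)-H(S^n|V)]\\&\qquad+\beta[nH(E|U)-H(E^n|V)]+\Gamma,\end{aligned}$$
where

- (a) follows from subadditivity and concavity of the entropy;
- (b) follows from (8);
- (c) holds because the flags are independent of the inputs, so that two terms $nH(Y)$ cancel;
- (d) is Lemma 2.

Finally,
$$nH(S|U)-H(S^n|V)=I(V;S^n)-nI(U;S)+nH(S)-H(S^n),$$
and the same identity holds for $E$. This proves (6). ∎

### B. Asymptotic Results

**Theorem 2.** *The following hold under either security metric.*

*(i) For a classical channel,* $\;\mathcal C\subseteq\mathcal R\big(\tfrac14\min\{\Delta_S,\Delta_E\}\big)$.

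*(ii) For a quantum channel, let $h=\min\{H(\rho_S),H(\rho_0)\}$. Then $\mathcal C\subseteq\mathcal R^*(\theta h)$, with $\theta=1$ in general, $\theta=\frac12$ if the channel is compatible, and $\theta=\frac14$ if it has a classical state.*

Covertness enters the proof by making $E^n$, like $S^n$, nearly i.i.d. This removes the two entropy differences in (6).

*Proof.* Take a sequence of codes achieving $(R,R_K)$, and let $V=(M,K)$.

*Code constraints.* We have
$$\begin{gathered}I(V;B^n)\ge n(R+R_K)-o(n),\\ I(V;S^n)\le nR_K,\qquad I(V;E^n)\le nR_L+o(n).\end{gathered} \tag{9}$$
The first bound follows from (1), Fano's inequality, and continuity of the entropy. The second holds because $M$ is independent of $S^n$ and $K$ is classical. For the third, (2b) gives $I(V;E^n)=o(n)$, while (2a) gives $I(K;E^n)=o(n)$ and we have $I(M;E^n|K)\le nR$.

Also $H(S^n)=nH(S)$. Either metric gives $\bar\rho_E\to\rho_0$ and $H(E^n)=nH(\rho_0)+o(n)$. Thus the two entropy differences in (6) are $o(n)$.

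*Passing to the limit.* Choose a subsequence along which $\bar\rho_{AS}$ converges to some $\sigma_{AS}$, and along which the limits
$$a=\lim\tfrac1nI(V;S^n),\quad b=\lim\tfrac1nI(V;E^n),\quad c=\lim\tfrac1nI(S^n;E^n|V)$$
exist. The last one is used only for compatible channels. The state $\sigma_{AS}$ is admissible, and (9) gives $a\le R_K$ and $b\le R_L$.

By Uhlmann's theorem, each extension $\rho_{UAS}$ from Theorem 1 is within vanishing trace distance of an extension of $\sigma_{AS}$. In the classical case, we obtain such an extension by keeping $P_{U|AS}$. The Alicki–Fannes–Winter inequality [21] bounds the resulting change in $H(X|U)$ in terms of the trace distance and $\dim X$ alone. Hence the single-letter expression in (6) is at most $F^*(\alpha,\beta)+o(1)$, even though $\dim U$ may grow.

For a compatible channel we conclude that
$$R+R_K\le F^*(\alpha,\beta)+\alpha a+\beta b+\alpha\beta c \tag{10}$$
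for all $\alpha,\beta\ge0$ with $\alpha+\beta\le1$. For a classical channel, $F$ replaces $F^*$. For a general channel, $(\alpha+\beta)h$ replaces $\alpha\beta c$.

*Bounding $c$.* Mutual information is at most twice the smaller marginal entropy, and the factor two is not needed if one system is classical. So $c\le2h$ for a compatible channel, and $c\le h$ if the state is classical. For a classical channel,
$$I(V,E^n;S^n)\le nH(S),\qquad I(V,S^n;E^n)\le I(A^n,S^n;E^n)\le nI(A,S;E),$$
and the chain rule gives
$$c\le\min\{\Delta_S-a,\ \Delta_E-b\}. \tag{11}$$

*From weighted sums to a region.* Let $\gamma=1-\alpha-\beta$, and note that $\alpha\beta\le(\alpha+\beta)/4$. With $t$ equal to the shift claimed in the theorem, we have in every case
$$\alpha(R-t)+\beta(R+R_K-R_L-t)+\gamma(R+R_K)\le F^*(\alpha,\beta), \tag{12}$$
again with $F$ for a classical channel.

Let $\mathcal T\subset\mathbb R^3$ consist of the points that are coordinatewise at most
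$$\big(I(U;B)-I(U;S),\ I(U;B)-I(U;E),\ I(U;B)\big)$$
for some admissible state, with $U$ classical in (i) and quantum in (ii).

The set $\mathcal T$ is convex. To see this, mix two admissible states and include the label of the component in $U$. The label is independent of $S$ and also independent of $E$. Thus $I(U;S)$ and $I(U;E)$ are averaged, while $I(U;B)$ is at least the average.

The right side of (12) is the support function of $\mathcal T$ in the direction $(\alpha,\beta,\gamma)$. Since $\mathcal T$ is convex and closed downward, its closure is determined by the non-negative directions. That closure therefore contains $(R-t,\,R+R_K-R_L-t,\,R+R_K)$, which proves (ii).

For a classical channel, the support lemma [20, Appendix C] allows $|\mathcal U|\le|\mathcal A||\mathcal S|+2$. Hence $\mathcal T$ is closed, which proves (i). ∎

**Remark 1.** In part (ii), $\mathcal R^*$ cannot be replaced by $\mathcal R$ for any constant $\theta$. If $S$ and $E$ are trivial, then $h=0$ and $\mathcal R(0)$ is given by the Holevo information, which can be smaller than the capacity [22].

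### C. Classical Results

Using (11) in full gives sharper bounds.

**Theorem 3.** *For a classical channel and either metric, every $(R,R_K)\in\mathcal C$ satisfies*
$$R+R_K\le F(\alpha,\beta)+\alpha R_K+\beta R_L+\alpha\beta\min\{\Delta_S-R_K,\ \Delta_E-R_L\} \tag{13}$$
*for all $\alpha,\beta\ge0$ with $\alpha+\beta\le1$. Moreover,*
$$C_{\rm CSC}\le R_{\rm CSC}+\tfrac14\min\{\Delta_S,\Delta_E\}, \tag{14a}$$
$$C_{\rm CC}\le R_{\rm CC}+\min\big\{\Delta_S,\ \tfrac12[\Delta_E-R_{\rm CC}]^+\big\}, \tag{14b}$$
$$C_{\rm CSK}\le R_{\rm CSK}+\min\big\{\Delta_E,\ \tfrac12[\Delta_S-R_{\rm CSK}]^+\big\}. \tag{14c}$$

*Proof.* The function $\alpha a+\beta b+\alpha\beta\min\{\Delta_S-a,\Delta_E-b\}$ is non-decreasing in $a$ and in $b$. Thus (13) follows from (10), (11), $a\le R_K$, and $b\le R_L$. Inequality (14a) is immediate from Theorem 2(i).

For (14b), let $r>R_{\rm CC}$. The projection of $\mathcal T$ on its first two coordinates is closed, convex, and closed downward, and it does not contain $(r,0)$. By separation, $F(\lambda,\bar\lambda)<\lambda r$ for some $\lambda\in[0,1]$. A constant $U$ shows that $F\ge0$, so $\lambda>0$.

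Now use (13) with $(\alpha,\beta)=(\lambda,\bar\lambda)$, $R_K=0$, and $R_L=R=C_{\rm CC}$. After division by $\lambda$, it gives
$$R-r\le\bar\lambda\min\{\Delta_S,\Delta_E-R\}\le\min\{\Delta_S,[\Delta_E-R]^+\}.$$
Let $r\downarrow R_{\rm CC}$. If $R>R_{\rm CC}$, we obtain $R-R_{\rm CC}\le\Delta_S$ and $R-R_{\rm CC}\le\Delta_E-R$, which together are (14b).

For (14c), separating $(0,r)$ with $r>R_{\rm CSK}$ gives $F(\lambda,\bar\lambda)<\bar\lambda r$. Then (13) with $R=0$ gives $R_K-r\le\lambda\min\{\Delta_S-R_K,\Delta_E\}$, and we conclude in the same way. ∎

**Special Case 1** (Comparing with [4] and [5]). At $(\alpha,\beta)=(1,0)$, inequality (13) reads $R\le F(1,0)$. This is the converse of [4, Theorem 3], which holds for any shared key rate. The keyless converse in [5, Theorem 6] has the same value, as one sees by making its second auxiliary variable constant. For the binary example in the introduction this value is $\frac12$, whereas (13) at $(\frac12,\frac12)$ gives $C_{\rm CC}\le\frac13$.

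**Special Case 2** (Comparing with [6]). Without a state, $\Delta_S=0$. Then (14b) is the converse part of [6, Theorem 1] at zero key rate.

The loss $\Gamma$ also vanishes when the receiver knows the state.

**Theorem 4** (Full CSI Without Degradedness). *Consider a classical channel whose state is known non-causally to both legitimate terminals. Every pair in $\mathcal C_{\text{CC-CSK}}$ satisfies, for some admissible $P_{UAS}$,*
$$\begin{aligned}R&\le I(U;B|S),\\ R_K&\le I(U;B|S)-I(U;E|S)+H(S|E),\\ R+R_K&\le I(U;B|S)+H(S).\end{aligned} \tag{15}$$
*If the region defined by (15) contains a pair with both rates positive, then it equals $\mathcal C_{\text{CC-CSK}}$.*

*Proof.* Write $\tilde B=(B,S)$ for the receiver's output. Apply Theorem 1 with $V=(M,K,S^n)$, so that $\Gamma=0$. The left side of (6) equals
$$\alpha H(V|S^n)+\beta H(V|E^n)+\gamma H(V)-H(V|\tilde B^n).$$
By (1), (2a), and Fano's inequality, this is at least $n[\alpha R+\beta R_K+\gamma(R+R_K)]-o(n)$. The proof of Theorem 2 now gives (12) with $t=0$. Hence $(R,R_K)$ lies in the region $\mathcal R(0)$ of the channel with output $\tilde B$.

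Replacing $U$ by $(U,S)$ raises the three right sides of (4) by $0$, $H(S|U,E)$, and $H(S|U)$, and turns them into those of (15). So the region (15) equals $\mathcal R(0)$.

If this region contains a pair with both rates positive, then $\mathcal T$ contains a point with three positive coordinates. By convexity, for every $(R,R_K)\in\mathcal R(0)$ and $\epsilon\in(0,1)$, the pair $(1-\epsilon)(R,R_K)$ satisfies (4) strictly for some admissible distribution. Lemma 1 completes the proof. ∎

## IV. Tightness of the Outer Bounds

We now construct channels that meet the bounds of Section III, first with classical CSI and then with entangled CSI. We then consider multi-letter versions of the inner bounds.

### A. Classical Channels

For integers $s,e\ge1$ and $\lambda\in(0,1)$, define the *switch channel* $\mathsf W(s,e,\lambda)$ as follows.

- The state $S$ is uniform on $\{0,1\}^s$.
- The input alphabet is $\{0,1\}^e\cup\{\star\}$, where $\star$ is the innocent symbol.
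- The warden receives $E=A$ if $A\ne\star$, and an independent uniform element of $\{0,1\}^e$ otherwise.
- By an independent choice, the receiver obtains $B=(0,S)$ with probability $\lambda$ and $B=(1,E)$ with probability $\bar\lambda$.

For this channel $\Delta_S=s$ and $\Delta_E=e$.

**Theorem 5.** *For $\mathsf W(s,e,\lambda)$, we have $\mathcal R(0)=\{(0,0)\}$ under both metrics, whereas*
$$\begin{aligned}\mathcal C_{\text{CC-CSK}}&=\big\{R,R_K\ge0:\ \lambda R+\bar\lambda R_K\le\lambda\bar\lambda\min\{s-R_K,\,e-R\}\big\},\\ \mathcal C_{\text{CSC-CSK}}&=\big\{R,R_K\ge0:\ R+\bar\lambda R_K\le\lambda\bar\lambda\min\{s-R_K,\,e\}\big\}.\end{aligned}$$
*In particular,*
$$\begin{gathered}C_{\rm CSC}=\lambda\bar\lambda\min\{s,e\},\\ C_{\rm CC}=\min\Big\{\bar\lambda s,\frac{\bar\lambda e}{1+\bar\lambda}\Big\},\qquad C_{\rm CSK}=\min\Big\{\lambda e,\frac{\lambda s}{1+\lambda}\Big\}.\end{gathered} \tag{16}$$

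The receiver never sees the state and the input of the same channel use. The code therefore pairs each input with the state of another use.

*Proof.* For every $P_{UAS}$,
$$I(U;B)=\lambda I(U;S)+\bar\lambda I(U;E). \tag{17}$$
Adding the first two inequalities of (4) with weights $\lambda$ and $\bar\lambda$ shows that $\mathcal R(0)=\{(0,0)\}$. Also $F(\lambda,\bar\lambda)=0$, so (13) gives
$$R+R_K\le\lambda R_K+\bar\lambda R_L+\lambda\bar\lambda\min\{s-R_K,\,e-R_L\}. \tag{18}$$
This is the claimed condition under each metric.

For achievability, consider the polytope
$$\mathcal P=\{(a,b,c)\in\mathbb R_+^3:\ a+c\le s,\ b+c\le e\}.$$
Its vertices have $c\in\{0,\min\{s,e\}\}$, $a\in\{0,s-c\}$, and $b\in\{0,e-c\}$, so they are integer points.

Take two channel uses, with $A_1,A_2$ uniform on $\{0,1\}^e$ and independent of each other and of the states. For an integer point $(a,b,c)\in\mathcal P$, let $U$ list the following for $i=1,2$:

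- the last $a$ bits of $S_i$;
- the last $b$ bits of $A_i$;
- the bitwise sum of the first $c$ bits of $A_i$ and the first $c$ bits of $S_{3-i}$.

These components involve disjoint sets of independent bits. The receiver learns a bitwise sum when it sees both summands, which has probability $\lambda\bar\lambda$, and otherwise learns nothing about it. Hence
$$I(U;S^2)=2a,\quad I(U;E^2)=2b,\quad I(U;B^2)=2(\lambda a+\bar\lambda b+\lambda\bar\lambda c). \tag{19}$$
The input distribution is admissible for two uses and does not depend on $(a,b,c)$. Choosing a vertex at random and including it in $U$ therefore extends (19) to every point of $\mathcal P$.

Suppose (18) holds strictly. Then $c=\min\{s-R_K,e-R_L\}$ is positive, and $(R_K,R_L,c)\in\mathcal P$. For this point,
$$I(U;S^2)=2R_K,\qquad I(U;E^2)=2R_L,\qquad I(U;B^2)>2(R+R_K).$$
Lemma 1, applied to two uses of the channel, shows that $(R,R_K)$ is achievable. For odd $n$ we send $\star$ in the last use. The region (18) is convex and the origin satisfies the inequality strictly, so taking the closure finishes the proof. ∎

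**Corollary 1.** *Fix integers $r\ge0$ and $s,e\ge1$, and one of the three bounds in (14). Consider the classical channels with $\Delta_S=s$ and $\Delta_E=e$ whose single-letter rate in that bound equals $r$. The supremum of the left side over these channels equals the right side.*

*Proof.* We add an $r$-bit component $G$ to a switch channel and show it to the receiver. As in (17),
$$I(U;B,G)=\lambda I(U;S,G)+\bar\lambda I(U;E,G), \tag{20}$$
where $B,S,E$ belong to the switch channel. Removing $G$ from either term on the right lowers that mutual information by at most $r$.

For (14a), take $\mathsf W(s,e,\frac12)$ and let $G$ be a noiseless link that the warden does not see. By (20), $F(\frac12,\frac12)\le r$. The choice $U=G$, with $G$ uniform, then shows that $R_{\rm CSC}=r$. Using the two components separately gives $C_{\rm CSC}\ge r+\frac14\min\{s,e\}$.

For (14b) with $r<e$, take $\mathsf W(s,e-r,\lambda)$. Let $G$ be a noiseless link that the warden also sees, and whose output is uniform when the transmitter is silent. Now $F(\lambda,\bar\lambda)\le\lambda r$, and $U=G$ shows that $R_{\rm CC}=r$. An independent uniform message can be sent uncoded over the link. By (16), the total covert rate tends to $r+\min\{s,\frac12(e-r)\}$ as $\lambda\to0$.

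For (14c) with $r<s$, take $\mathsf W(s-r,e,\lambda)$ and let $G$ consist of $r$ further uniform state bits. Now $F(\lambda,\bar\lambda)\le\bar\lambda r$, and $U=G$ shows that $R_{\rm CSK}=r$. Appending $G^n$ to the key gives a rate that tends to $r+\min\{e,\frac12(s-r)\}$ as $\lambda\to1$.

In the remaining cases the right side is $r$. It is attained by keeping the state and the warden of $\mathsf W(s,e,\lambda)$ and giving the receiver only a private $r$-bit link. ∎

### B. Quantum Channels

Define the *quantum switch channel* $\mathsf Q(s,e,\lambda)$ as follows. The systems $S$ and $A$ consist of $s\ge1$ and $e\ge1$ qubits, the state $\rho_{\bar SS}$ is maximally entangled, and $\phi_0=\pi_A$. A fair coin sends $A$ to one of two systems $E$ and $E'$, and the other receives an erasure symbol. The warden holds $E$. Independently, the receiver obtains $S$ with probability $\lambda$ and $E'$ with probability $\bar\lambda$, and is told which. This channel is compatible, with $S'$ trivial.

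**Theorem 6.** *Let $0<\lambda\le\frac12$. For $\mathsf Q(s,e,\lambda)$ and either metric, $\mathcal R^*(0)=\{(0,0)\}$, whereas $\mathcal C$ consists of the non-negative pairs with*
$$R+R_K\le\lambda R_K+\bar\lambda R_L+\lambda\bar\lambda\min\{s-R_K,\ e-2R_L\}. \tag{21}$$

*Proof.* Since $I(U;E')=I(U;E)$, identity (17) holds for every quantum $U$. Thus $F^*(\lambda,\bar\lambda)=0$ and $\mathcal R^*(0)=\{(0,0)\}$.

*Converse.* We bound $c$ in (10). The warden holds $A_{\mathcal D}$ and knows $\mathcal D$, where $\mathcal D$ is a uniformly random subset of the positions. Weak monotonicity of the entropy gives
$$I(S^n;A_{\mathcal D}|V)+I(S^n;A_{\mathcal D^c}|V)\le2H(S^n|V).$$
The sets $\mathcal D$ and $\mathcal D^c$ have the same law. Hence $I(S^n;E^n|V)\le H(S^n|V)=ns-I(V;S^n)$, and $c\le s-a$. Also,
$$\begin{aligned}I(S^n;E^n|V)&\le2\,\mathbb E\,H(A_{\mathcal D}|V)\\&=2\,\mathbb E\,H(A_{\mathcal D})-2I(V;E^n)\le ne-2I(V;E^n),\end{aligned}$$
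so $c\le e-2b$. Therefore
$$R+R_K\le\lambda a+\bar\lambda b+\lambda\bar\lambda\min\{s-a,\,e-2b\}.$$
For $\lambda\le\frac12$ the right side is non-decreasing in $a$ and $b$, and (21) follows.

*Achievability.* For an integer point $(a,b,c)\in\mathcal P$, define an ensemble on two channel uses by the following independent choices for $i=1,2$:

- the last $a$ qubits of $S_i$ are in a uniformly random basis state;
- the last $b$ qubits of $A_i$ are in a uniformly random basis state;
- the first $c$ qubits of $A_i$ and of $S_{3-i}$ form $c$ uniformly random Bell states.

The remaining qubits are maximally mixed, and $U$ lists all the choices. The average state is maximally mixed, so it is admissible.

One half of a Bell pair reveals nothing about its label, and the two halves together reveal two bits. The receiver holds both $A_i$ and $S_{3-i}$ with probability $\lambda\bar\lambda/2$. Thus
$$I(U;S^2)=2a,\quad I(U;E^2)=b,\quad I(U;B^2)=2\big(\lambda a+\tfrac12\bar\lambda b+\lambda\bar\lambda c\big).$$
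As before, these identities extend to all of $\mathcal P$. If (21) holds strictly, choose $a=R_K$, $b=2R_L$, and $c=\min\{s-a,e-b\}$, and apply Lemma 1. Taking the closure completes the proof. ∎

**Corollary 2.** *Under either metric, the constant $\frac14$ in Theorem 2(i) cannot be reduced. Neither can the values $\theta=\frac14$ and $\theta=\frac12$ in Theorem 2(ii), for their respective classes of channels.*

*Proof.* Take $s=2e$ and $\lambda=\frac12$. By Theorems 5 and 6, the pair $(0,e/2)$ belongs to $\mathcal C$ for both switch channels and both metrics.

Both channels have $F^*(\frac12,\frac12)=0$. For $\mathsf W$, regarded as a quantum channel that measures its inputs, this follows from (17) for the measured state and data processing. Averaging the first two inequalities of (4) shows that $(0,e/2)\in\mathcal R^*(t)$ requires $t\ge e/4$. The same is then true of $\mathcal R(t)$.

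For $\mathsf W$ we have $\min\{\Delta_S,\Delta_E\}=h=e$. For $\mathsf Q$ we have $h=1+e/2$, and we let $e\to\infty$. ∎

### C. Multi-Letter Inner Bounds

Two letters suffice for the switch channels, so one might expect a smaller gap for multi-letter rates. Let $R^{(\ell)}_{\rm CC}$, $R^{(\ell)}_{\rm CSK}$, and $R^{(\ell)}_{\rm CSC}$ be the rates of Section II-C evaluated for $\ell$ uses of the channel and divided by $\ell$.

**Theorem 7.** *For every $\ell\ge1$, $\lambda\in(0,1)$, and $\epsilon>0$, there is a classical channel with $\Delta_S=\Delta_E=\Delta>0$ whose three $\ell$-letter rates are at most $\epsilon\Delta$, while*
$$\frac{C_{\rm CSC}}{\Delta}\ge\lambda\bar\lambda-\epsilon,\qquad \frac{C_{\rm CC}}{\Delta}\ge\frac{\bar\lambda}{1+\bar\lambda}-\epsilon,\qquad \frac{C_{\rm CSK}}{\Delta}\ge\frac{\lambda}{1+\lambda}-\epsilon .$$

Taking $\lambda=\frac12$, $\lambda\to0$, and $\lambda\to1$ shows that the constants $\frac14,\frac12,\frac12$ in (14) cannot be lowered by using $\ell$-letter rates. The idea is to make useful channel uses so rare that a block of length $\ell$ seldom contains two.

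*Proof.* With probability $1-\delta$, let the state be a symbol $\bot$, in which case both outputs are $\bot$. Otherwise, call the use *active*, and let the state and the channel be those of $\mathsf W(m,m,\lambda)$. Then $\Delta_S=\Delta_E=\Delta=h_b(\delta)+\delta m$, where $h_b$ is the binary entropy function.

All parties know which uses are active. For any $\delta'<\delta$, the terminals can run a code for $\mathsf W(m,m,\lambda)$ on the first $\lfloor n\delta'\rfloor$ active uses and send $\star$ elsewhere. There are enough active uses with probability tending to one. Hence each capacity is at least $\delta$ times its value in (16).

Now consider $\ell$ uses and any auxiliary variable $U$. The activity pattern $D^\ell$ is a function of each of $B^\ell$, $S^\ell$, and $E^\ell$. The terms $I(U;D^\ell)$ therefore cancel in
$$I(U;B^\ell)-\lambda I(U;S^\ell)-\bar\lambda I(U;E^\ell), \tag{22}$$
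and we may condition all three terms on $D^\ell$.

Let $N$ be the number of active uses. For a pattern with $N\le1$, the conditional expression is zero by (17). For any other pattern it is at most $Nm\le N(N-1)m$. Thus (22) is at most $\ell(\ell-1)\delta^2m$.

Adding the first two inequalities of (4) with weights $\lambda,\bar\lambda$ shows that each $\ell$-letter rate is at most
$$\frac{\ell\delta^2m}{\min\{\lambda,\bar\lambda\}}\le\frac{\ell\delta}{\min\{\lambda,\bar\lambda\}}\,\Delta .$$
Choose $\delta$ small enough that this is at most $\epsilon\Delta$. Then choose $m$ large enough that $\delta m\ge(1-\epsilon)\Delta$. ∎

## V. Conclusions and Open Problems

For classical channels with non-causal CSI, we have found sharp bounds on how much the single-letter covert rates of [1] can be improved. The possible gain is controlled by $I(S^n;E^n|M,K)$, the dependence that a code leaves between the state and the warden's output. Codes that pair each input with the state of another channel use attain this gain. With entangled CSI, dense coding doubles the constant.

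For unrestricted quantum channels, the best constant $\theta$ in Theorem 2(ii) lies in $[\frac12,1]$, and its value is open. The proof of the value $\frac12$ needs a joint state of $S_i$ and $E_i$. One would have to decide whether a comparable form of Lemma 2 holds when these are the outputs of two incompatible quantum channels. It would also be interesting to find the sharp gaps for causal CSI.

## Appendix A: Proof of Lemma 1

The construction is that of [1]. The strict inequalities allow us to choose $R_J>0$ with
$$R_J+R_K>I(U;S),\qquad R_J+R_L>I(U;E),\qquad R_J+R_K+R<I(U;B).$$
Draw codewords $U^n(j,k,m)$ i.i.d. from $p_U$, with the index $j$ of rate $R_J$. Let $\tau$ be the ideal state in which $(J,K,M)$ is uniform and $A^nS^n$ is in the product state specified by $U^n(J,K,M)$.

We use two standard facts about an i.i.d. random codebook. If its rate exceeds $I(U;X)$, then the expected trace distance between its average state on $X^n$ and $\rho_X^{\otimes n}$ vanishes [1, Lemma 1]. If its rate is below $I(U;B)$, then the codeword index can be decoded from $B^n$ with vanishing expected error [19].

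Consequently, some sequence of codebooks makes $\tau$ satisfy (1), the relevant metric in (2), and
$$\|\tau_{MS^n}-\pi_M\otimes\rho_S^{\otimes n}\|_1\to0. \tag{23}$$

By Uhlmann's theorem, for each $m$ an operation on $\bar S^n$ produces a state of $KA^nS^n$ whose fidelity with $\tau_{KA^nS^n|m}$ is at least the fidelity between $\rho_S^{\otimes n}$ and $\tau_{S^n|m}$. For a classical channel, the encoder instead samples from $\tau(k,a^n|m,s^n)$. In both cases, (23) shows that the actual state of $MKA^nS^n$ is at vanishing trace distance from the ideal one. It therefore also satisfies (1) and the security metric. ∎

## Appendix B: Proof of Lemma 2

We use Shearer's inequality in the following form. Let $X_1,\dots,X_k,C$ have a joint state, and let the random set $\mathcal D$ contain each index with probability $p$. Then
$$\mathbb E\,H(X_{\mathcal D}|C)\ge p\,H(X^k|C). \tag{24}$$
Indeed, the chain rule and strong subadditivity give $H(X_{\mathcal D}|C)\ge\sum_{i\in\mathcal D}H(X_i|X^{i-1}C)$, and we take expectations.

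### A. Compatible Channels

Here $H(S_{\mathcal I}E_{\mathcal J}|V)$ is defined even when $\mathcal I$ and $\mathcal J$ overlap. Each position reveals nothing, $S_i$, $E_i$, or both. Under the law in the lemma, these outcomes have probabilities
$$(1-\alpha-\beta,\ \alpha,\ \beta,\ 0).$$
If $S_i$ and $E_i$ were revealed independently, the probabilities would be
$$(\bar\alpha\bar\beta,\ \alpha\bar\beta,\ \bar\alpha\beta,\ \alpha\beta).$$
The first vector minus the second is $\alpha\beta(-1,1,1,-1)$. Changing from the first law to the second at position $i$ therefore lowers the expected entropy by
$$\alpha\beta\;\mathbb E\,I\big(S_i;E_i\,\big|\,V,S_{\mathcal I\setminus\{i\}},E_{\mathcal J\setminus\{i\}}\big)\ge0 .$$
Make this change at every position in turn, and call the resulting independent sets $\mathcal I'$ and $\mathcal J'$. Then
$$\begin{aligned}\mathbb E\,H(S_{\mathcal I}E_{\mathcal J}|V)&\ge\mathbb E\,H(E_{\mathcal J'}|V)+\mathbb E\,H(S_{\mathcal I'}|E_{\mathcal J'}V)\\&\overset{(a)}\ge\mathbb E\,H(E_{\mathcal J'}|V)+\alpha\,\mathbb E\,H(S^n|E_{\mathcal J'}V)\\&\overset{(b)}=\bar\alpha\,\mathbb E\,H(E_{\mathcal J'}|V)+\alpha H(S^n|V)+\alpha\,\mathbb E\,H(E_{\mathcal J'}|S^nV)\\&\overset{(c)}\ge\bar\alpha\beta H(E^n|V)+\alpha H(S^n|V)+\alpha\beta H(E^n|S^nV)\\&=\alpha H(S^n|V)+\beta H(E^n|V)-\alpha\beta I(S^n;E^n|V),\end{aligned}$$
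where

- (a) is (24) for $\mathcal I'$, with $\mathcal J'$ fixed;
- (b) follows from the chain rule;
- (c) is (24) for $\mathcal J'$, used twice.

### B. General Channels

Now $S_i$ and $E_i$ may not appear together in one entropy. Since $V$ is classical, the Araki–Lieb inequality holds conditionally on $V$. Subadditivity and concavity give
$$\mathbb E\,H(S_{\mathcal D}|V)\le pnH(S) \tag{25}$$
for any random set $\mathcal D$ with inclusion probability $p$.

First suppose $\alpha+\beta=1$. We claim that
$$\mathbb E\,H(S_{\mathcal I}E_{\mathcal J}|V)\ge\alpha H(S^n|V)+\beta H(E^n|V)-nH(S). \tag{26}$$
The Araki–Lieb inequality, (24), and (25) give
$$\mathbb E\,H(S_{\mathcal I}E_{\mathcal J}|V)\ge\beta H(E^n|V)-\alpha nH(S). \tag{27}$$
Since $H(S^n|V)\le nH(S)$, this proves (26) when $\alpha\le\frac12$.

When $\alpha>\frac12$, assign each position independently to $\mathcal I_1$, $\mathcal I_2$, or $\mathcal J$, with probabilities $\frac12$, $\frac12-\beta$, and $\beta$. Put $\mathcal I=\mathcal I_1\cup\mathcal I_2$. Then
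$$\begin{aligned}&\mathbb E\,H(S_{\mathcal I}E_{\mathcal J}|V)\\&\overset{(a)}\ge\mathbb E\,H(S_{\mathcal I_1}E_{\mathcal J}|V)-(\tfrac12-\beta)nH(S)\\&\overset{(b)}\ge(1-2\beta)\,\mathbb E\,H(S_{\mathcal I_1}|V)+2\beta\,\mathbb E\,H(S_{\mathcal I_1}E_{\mathcal I_1^c}|V)-(\tfrac12-\beta)nH(S)\\&\overset{(c)}\ge(\alpha-\tfrac12)H(S^n|V)+\beta H(E^n|V)-\tfrac n2H(S),\end{aligned}$$
where

- (a) follows from the Araki–Lieb inequality and (25) for $\mathcal I_2$;
- (b) is (24) with $C=S_{\mathcal I_1}V$, since, given $\mathcal I_1$, each remaining position lies in $\mathcal J$ with probability $2\beta$;
- (c) uses (24) for the first term, and (27) with both probabilities equal to $\frac12$ for the second.

Using $H(S^n|V)\le nH(S)$ once more proves (26).

The argument used only that $S_i$ and $E_i$ are outputs of two channels acting on the $i$th input. We may therefore exchange their roles, which gives (26) with $H(E)$ in place of $H(S)$. This proves the lemma when $\alpha+\beta=1$.

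Finally, let $p=\alpha+\beta\in(0,1)$, the case $p=0$ being trivial. Generate $(\mathcal I,\mathcal J)$ by first assigning all positions with probabilities $(\alpha/p,\beta/p)$ and then keeping each position with probability $p$. By (24), the expected entropy is at least $p$ times its value before this thinning. The case already proved now gives the lemma with $\Gamma=np\min\{H(S),H(E)\}$. ∎

## References

Theorem numbers for [1] and [4]–[6] refer to the arXiv versions.

[1] H. ZivariFard, R. A. Chou, and X. Wang, "Covert communication and key generation over quantum state-dependent channels," arXiv:2511.17504, 2025.

[2] M. R. Bloch, "Covert communication over noisy channels: A resolvability perspective," *IEEE Trans. Inf. Theory*, 2016.

[3] L. Wang, G. W. Wornell, and L. Zheng, "Fundamental limits of communication with low probability of detection," *IEEE Trans. Inf. Theory*, 2016.

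[4] S.-H. Lee, L. Wang, A. Khisti, and G. W. Wornell, "Covert communication with channel-state information at the transmitter," *IEEE Trans. Inf. Forensics Security*, 2018; arXiv:1708.02501.

[5] H. ZivariFard, M. R. Bloch, and A. Nosratinia, "Keyless covert communication via channel state information," *IEEE Trans. Inf. Theory*, 2022; arXiv:2003.03308.

[6] H. ZivariFard, X. Wang, and A. Ashikhmin, "From classical to quantum channels: Achieving positive covert rates," arXiv:2609.36162, 2026.

[7] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, 1980.

[8] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, 1978.

[9] Z. Goldfeld and H. H. Permuter, "Wiretap and Gelfand-Pinsker channels analogy and its applications," *IEEE Trans. Inf. Theory*, 2019.

[10] A. Gohari and C. Nair, "Outer bounds for multiuser settings: The auxiliary receiver approach," *IEEE Trans. Inf. Theory*, 2022.

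[11] F. Dupuis, "The capacity of quantum channels with side information at the transmitter," in *Proc. IEEE ISIT*, 2009.

[12] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, "Some intersection theorems for ordered sets and graphs," *J. Combin. Theory Ser. A*, 1986.

[13] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, 2011.

[14] Y.-K. Chia and A. El Gamal, "Wiretap channel with causal state information," *IEEE Trans. Inf. Theory*, 2012.

[15] V. M. Prabhakaran, K. Eswaran, and K. Ramchandran, "Secrecy via sources and channels," *IEEE Trans. Inf. Theory*, 2012.

[16] A. Bunin, Z. Goldfeld, H. H. Permuter, S. Shamai, P. Cuff, and P. Piantanida, "Key and message semantic-security over state-dependent channels," *IEEE Trans. Inf. Forensics Security*, 2020.

[17] C. Nair and M. Yazdanpanah, "Sub-optimality of superposition coding region for three receiver broadcast channel with two degraded message sets," in *Proc. IEEE ISIT*, 2017.

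[18] C. H. Bennett and S. J. Wiesner, "Communication via one- and two-particle operators on Einstein-Podolsky-Rosen states," *Phys. Rev. Lett.*, 1992.

[19] M. M. Wilde, *Quantum Information Theory*, 2nd ed. Cambridge University Press, 2017.

[20] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[21] A. Winter, "Tight uniform continuity bounds for quantum entropies: Conditional entropy, relative entropy distance and energy constraints," *Commun. Math. Phys.*, 2016.

[22] M. B. Hastings, "Superadditivity of communication capacity using entangled inputs," *Nature Physics*, 2009.
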